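\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\1}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{$k$-Variance of Independent Sums:\\ Sharp Bounds from Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-variance of Solomon, Greenewald, and Nagaraja is the rescaled expected cost of matching two $k$-samples from a distribution. It was stated to be superadditive over independent sums. We show that this fails for every $k\ge2$ and determine what is true instead. For independent square-integrable vectors in $\R^d$, the ratio of $\Var_k(X+Y)$ to $\Var_k(X)+\Var_k(Y)$ lies between $c/\sqrt k$ and $C\sqrt k$, with universal constants. The first order is attained in every dimension, and the second in every dimension $d\ge6$. Our main tool is a lower bound for quadratic random matching that holds for every measure with finite second moment: up to a dimension-free constant, the expected cost of matching $k$ points is at least the sum, over $m\le k$, of the expected squared distance from a sample point to the nearest of $m$ others. When the sum stops at a small dimension-dependent fraction of $k$, the constant can be taken arbitrarily close to $1/2$, which is optimal.
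\end{abstract}

\section{Introduction}

Much of the usefulness of variance comes from one identity: the variance of a sum of independent variables is the sum of their variances. It tells us exactly how noise changes the spread of a signal. For any generalization of variance, it is natural to ask how much of this identity survives.

Solomon, Greenewald, and Nagaraja \cite{SGN} proposed one such generalization, the \emph{$k$-variance} $\Var_k$. It replaces the squared distance between two sample points by the optimal cost of matching two samples of size $k$, which makes it sensitive to clusters and to intrinsic dimension. Among its basic properties they list superadditivity,
\begin{equation}\label{eq:claim}
\Var_k(X+Y)\ge\Var_k(X)+\Var_k(Y)\qquad\text{for independent }X,Y
\end{equation}
\cite[Proposition 4.2(e)]{SGN}; our references are to the December 2020 arXiv version.

In this paper, we show that \eqref{eq:claim} fails for every $k\ge2$. Noise can fill the gap between two clusters, and this can lower $k$-variance by a factor of order $\sqrt k$. The example is elementary. The harder question is whether anything worse can happen, since no usable formula for $k$-variance is available beyond the line. We prove that nothing worse happens in any dimension. In the opposite direction, we prove that the left side of \eqref{eq:claim} exceeds the right side by at most a factor of order $\sqrt k$, and that this is attained in dimension six and higher.

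Both bounds require a lower bound on matching cost that applies to an arbitrary distribution. The usual one observes that each point must travel at least as far as its nearest neighbor. It sees only the finest scale, and so it misses even the logarithm in the planar matching theorem of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT}. We show that the nearest-neighbor costs of \emph{all} smaller sample sizes add up to a lower bound. The only assumption is a finite second moment.

\paragraph{Contributions.} For measures on $\R^d$ with finite second moment, we bound the $k$-variance of an independent sum from both sides (Section~\ref{sec:main}). Specifically, we
\begin{itemize}
\item bound matching cost from below by summed nearest-neighbor costs, with a dimension-free constant, and with a nearly optimal constant for a shortened sum (Section~\ref{sec:lower});
\item prove a companion upper bound in terms of the same quantities (Section~\ref{sec:upper});
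\item deduce that $k$-variance is additive over two independent summands up to a factor $C\sqrt k$ in either direction (Section~\ref{sec:sums}); and
\item construct examples that attain these bounds, the upper bound for sums when $d\ge6$ (Example~\ref{ex:gap} and Section~\ref{sec:examples}).
\end{itemize}

\section{Related work}

We credit individual techniques where they are used. The $k$-variance was introduced in \cite{SGN}, and a $\W_1$ variant was applied to generalization bounds in \cite{CMGTJ}. We know of no earlier correction of \eqref{eq:claim}.

The closest technical work concerns random bipartite matching. The planar lower bound of \cite{AKT} uses a random test function built from many scales; see \cite{BLf} for a Fourier proof. Its sharp constant for quadratic cost was predicted in \cite{CLPS} and proved in \cite{AST}. It was extended in \cite{AGT} to H\"older densities bounded away from zero on bounded connected Lipschitz domains, and the one-sample error term on the torus was reduced to order $\log\log k$ in \cite{GHO}. Measures on the line are treated in \cite{BL}, and the planar Gaussian in \cite{Tal}. Recent exact asymptotics include \cite{AGGT} in the plane and \cite{Xu} for compactly supported densities in dimension at least five. These results rely on the order of the line or on the presence of a density. Our lower bound needs neither, and it holds at each fixed $k$.

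General upper bounds are usually obtained from nested partitions \cite{DSS,FG,WB}. We follow that method. The additional step is to control the partitions by the same quantities that appear in our lower bound.

\section{Preliminaries}

Throughout, $k\ge2$ is an integer, $\Prob_2(\R^d)$ is the set of probability measures with finite second moment, and $B(x,r)$ is a closed Euclidean ball. The letters $c,C$ denote positive \emph{universal} constants, which may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$. A functional of a measure is applied to a random vector through its law.

\subsection{Matching and nearest neighbors}

For $\mu\in\Prob_2(\R^d)$ and independent $Z,Z',Z_1,Z_2,\ldots\sim\mu$, define
\[
T_k(\mu):=\E\min_{\pi}\sum_{i=1}^k|Z_i-Z_{k+\pi(i)}|^2,
\qquad
\nu_m(\mu):=\E\min_{1\le i\le m}|Z-Z_i|^2,
\]
where $\pi$ ranges over permutations of $\{1,\ldots,k\}$. The $k$-variance of \cite{SGN} is
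\[
\Var_k(\mu)=\frac{\rho(k,d)}{2k}\,T_k(\mu),
\]
where $\rho(k,d)$ equals $k$, $k/\log k$, or $k^{2/d}$ when $d=1$, $d=2$, or $d\ge3$, respectively. This factor cancels whenever we compare measures on the same space.

The sequence $\nu_m$ is nonincreasing, and clearly $T_k\ge k\nu_k$. With $F_z(t):=\mu(B(z,\sqrt t))$, we have
\begin{equation}\label{eq:nu}
\nu_m=\E\int_0^\infty(1-F_Z(t))^m\,dt.
\end{equation}

\subsection{Random signs and cones}

Let $\xi_1,\ldots,\xi_k$ be independent uniform signs, and let $\|\cdot\|_4$ denote the $L^4$ norm over them. For Euclidean vectors $v_i$, expanding the fourth power gives
\begin{equation}\label{eq:khin}
\E\Big|\sum_i\xi_iv_i\Big|^4\le3\Big(\sum_i|v_i|^2\Big)^2.
\end{equation}
We use two further standard facts.

\begin{lemma}[Contraction, {\cite[Theorem 4.12]{LT}}]\label{lem:contr}
If $\mathcal B\subset\R^k$ is bounded and each $\psi_i:\R\to\R$ is $\ell_i$-Lipschitz with $\psi_i(0)=0$, then
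\[
\Big\|\sup_{b\in\mathcal B}\Big|\sum_i\xi_i\psi_i(b_i)\Big|\Big\|_4
\le2\Big\|\sup_{b\in\mathcal B}\Big|\sum_i\xi_i\ell_ib_i\Big|\Big\|_4.
\]
\end{lemma}

\begin{lemma}[Stone's cone argument, \cite{Stone}]\label{lem:stone}
For all $x\in\R^d$ and $u\ge0$, we have $\mu\{z:F_z(|x-z|^2)\le u\}\le5^du$.
\end{lemma}
\begin{proof}
A $\frac12$-net of the unit sphere gives a cover of $\R^d$ by at most $5^d$ cones with apex $x$ and angular diameter at most $\pi/3$. If $z$ lies in such a cone $\mathcal C$, then $B(z,|x-z|)\supseteq\mathcal C\cap B(x,|x-z|)$. The points $z\in\mathcal C$ for which the latter set has mass at most $u$ themselves have total mass at most $u$.
\end{proof}

\section{$k$-variance of a sum}\label{sec:main}

We start with the counterexample to \eqref{eq:claim}. It combines two distributions already computed in \cite{SGN}.

\begin{example}[Filling a gap]\label{ex:gap}
Let $X$ be uniform on $\{0,1\}$ and let $Y$ be independent and uniform on $[0,1]$, both placed on a coordinate axis of $\R^d$. Then $X+Y$ is uniform on $[0,2]$. By \cite[Examples 5.1 and 6.4]{SGN},
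\[
T_k(X)=\frac{k}{4^k}\binom{2k}{k},\qquad T_k(Y)=\frac{k}{3(k+1)},\qquad T_k(X+Y)=4T_k(Y).
\]
Hence
\[
\frac{\Var_k(X+Y)}{\Var_k(X)+\Var_k(Y)}=\frac4{1+3a_k},
\qquad a_k:=\frac{k+1}{4^k}\binom{2k}{k}.
\]
Here $a_1=1$ and $a_{k+1}/a_k=(2k^2+5k+2)/(2k^2+4k+2)>1$. So the ratio is less than $1$ for every $k\ge2$. It equals $32/35$ at $k=2$ and is asymptotic to $\frac43\sqrt{\pi/k}$.
\end{example}

The argument for \eqref{eq:claim} in \cite{SGN} bounds the expectation of a minimum from below by the minimum of the expectations, whereas Jensen's inequality gives the reverse. The correct statement is as follows.

\begin{theorem}[Independent sums]\label{thm:sums}
For all $k\ge2$, $d\ge1$, and independent square-integrable $X,Y$ in $\R^d$,
\[
\frac c{\sqrt k}\big(\Var_k(X)+\Var_k(Y)\big)\le\Var_k(X+Y)\le C\sqrt k\,\big(\Var_k(X)+\Var_k(Y)\big).
\]
Up to universal constants, nonconstant $X,Y$ attain the lower bound for every $k\ge2$ and $d\ge1$, and the upper bound for every $k\ge2$ and $d\ge6$.
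\end{theorem}

We derive this from a comparison that concerns a single measure.

\begin{theorem}[Matching and nearest neighbors]\label{thm:nn}
Let $k\ge2$, $d\ge1$, and $\mu\in\Prob_2(\R^d)$. Then
\begin{equation}\label{eq:nn}
c\sum_{m=1}^k\nu_m(\mu)\le T_k(\mu)\le C\sum_{m=1}^k\sqrt{\frac km}\;\nu_m(\mu).
\end{equation}
Moreover, for every $\epsilon\in(0,\frac12)$,
\begin{equation}\label{eq:half}
T_k(\mu)\ge\Big(\frac12-\epsilon\Big)\sum_{1\le m\le c\,\epsilon^{11}5^{-d}k}\nu_m(\mu).
\end{equation}
\end{theorem}

The first sum in \eqref{eq:nn} is the expected cost of joining each of $k+1$ sample points, after the first, to its nearest predecessor; this is the on-line nearest-neighbor graph of, e.g., \cite{Wade}. Example~\ref{ex:star} gives two measures with comparable sequences $\nu_m$ that lie at opposite ends of \eqref{eq:nn}. Before the proofs, we record what the lower bounds say in a few settings.

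\begin{corollary}[Quadratic volume growth]\label{cor:akt}
Suppose $\mu\in\Prob_2(\R^d)$ satisfies $\mu(B(x,r))\le\pi r^2/A$ for all $x$ and $r$. Then for $k\ge3$,
\[
T_k(\mu)\ge\frac A{2\pi}\big(\log k-C(d+\log\log k)\big).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:nu}, $\nu_m\ge\int_0^{A/\pi}(1-\pi t/A)^m\,dt=A/(\pi(m+1))$. Apply \eqref{eq:half} with $\epsilon=1/(4\log k)$.
\end{proof}

This applies to any bounded planar density with finite second moment, and also to singular measures in higher dimensions. For the unit square we may take $A=1$, and $T_k\sim(\log k)/(2\pi)$ by \cite{AST}. Hence the constant $\frac12$ in \eqref{eq:half} cannot be increased, even if the sum stops at a smaller fixed fraction of $k$.

\begin{example}[Planar Gaussian]
Let $p$ be the standard Gaussian density on $\R^2$. If $|z|^2\le\log m$ and $r^2=c/(mp(z))$, then $p$ varies by a bounded factor on $B(z,r)$, so this ball has mass at most $1/(2m)$ for small $c$. Integrating over these $z$ gives $\nu_m\ge c(\log m)/m$. Thus \eqref{eq:nn} recovers Talagrand's lower bound $T_k\ge c\log^2k$ \cite{Tal}.
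\end{example}

\begin{remark}[Clustered measures]
It is shown in \cite[Section 8]{SGN} that tightly clustered measures have small $k$-variance in a range of $k$ when $d>4$. Inequality \eqref{eq:nn} gives an implication in the other direction. For every $m\le k$, the optimal $m$-means cost of $\mu$ is at most $\nu_m\le CT_k/m$.
\end{remark}

\section{Lower bound}\label{sec:lower}

Fix a real number $n\in(0,k]$, and put $q:=n/(n+1)$. It is convenient to work with the discounted sum
\begin{equation}\label{eq:S}
S:=\sum_{m\ge1}q^m\nu_m=\E\int_0^\infty\frac{n(1-F_Z(t))}{1+nF_Z(t)}\,dt\le n\nu_1<\infty.
\end{equation}
Both lower bounds in Theorem~\ref{thm:nn} follow from one estimate.

\begin{proposition}[Dual estimate]\label{prop:dual}
There is a universal $C_0\ge1$ such that for all $\delta\in(0,1]$ and $\lambda,\eta>0$,
\[
\frac{2S}{1+2\delta}\le(\lambda+\eta)\,T_k+\frac{2S}\lambda
+\frac{C_0S}{\delta^6}\min\Big\{\frac1\eta,\frac{5^dn}{k\eta^3}\Big\}.
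\]
\end{proposition}

To prove it, we place a radial function at each sample point, with opposite signs for the two samples, and compare the values of the sum along an optimal matching. We have no uniform control of the Hessian of this sum. Instead, we estimate its Taylor remainder at the sample points, one scale at a time. Squared distances are linear in the displacement apart from one common term, so Lemma~\ref{lem:contr} does this with no dependence on dimension.

\subsection{Test function}

Define the nonincreasing weight
\[
w_z(t):=\frac1k\Big(\frac n{1+nF_z(t)}-q\Big)=\frac qk\cdot\frac{n(1-F_z(t))}{1+nF_z(t)}\in\Big[0,\frac nk\Big],
\]
and set $I(z):=\int_0^\infty w_z$. By \eqref{eq:S}, $\E I(Z)\le S/k$. Writing $D:=|Z'-z|^2$, we have
\begin{equation}\label{eq:hardy}
w_z(t)\,(1+kF_z(t))\le1,
\qquad
\E\Big[\Big(w_z(D)+\frac qk\Big)^2\1_{D>t}\Big]\le\frac{w_z(t)}k.
\end{equation}
The first inequality holds because $n\le k$. For the second, realize $D$ as the quantile of $F_z$ at a uniform variable $u$. Then $F_z(D)\ge u$ and $\{D>t\}=\{u>F_z(t)\}$, so the expectation is at most $k^{-2}\int_{F_z(t)}^1n^2(1+nu)^{-2}\,du=w_z(t)/k$.

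We smooth the weight by setting $\omega_z(t):=\delta^{-1}\int_{1+\delta}^{1+2\delta}w_z(\theta t)\,d\theta$. This function is nonincreasing, and it is locally Lipschitz on $(0,\infty)$. Monotonicity of $w_z$, and differentiation after substituting $a=\theta t$, give
\begin{equation}\label{eq:omega}
w_z((1+2\delta)t)\le\omega_z(t)\le w_z(t),
\qquad
|\omega_z'(t)|\le\frac{3\,w_z((1+\delta)t)}{\delta t}\quad\text{a.e.}
\end{equation}
Now take $Z_1,\ldots,Z_{2k}\sim\mu$ and signs $\xi_1,\ldots,\xi_k$, all independent, and put $\xi_{k+i}:=-\xi_i$. The points with sign $+1$ and those with sign $-1$ form two independent $k$-samples. Our test function is
\[
f:=\sum_{i=1}^{2k}\xi_i\,g_{Z_i},
\qquad
g_z(y):=\int_{|y-z|^2}^\infty\omega_z(t)\,dt-\frac qk|y-z|^2.
\]

\begin{remark}[Origin of the test function]
The function $g_z$ is modeled on the radial test function that bounds capacity by volume growth; see \cite{Gri}. It stands in for the Green function in the linearization of \cite{CLPS,AST}, which is unavailable for a general measure.
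\end{remark}

\begin{lemma}[Gain and energy]\label{lem:gain}
We have
\[
\E\sum_{j=1}^{2k}\xi_jf(Z_j)\ge\frac{2S}{1+2\delta}
\qquad\text{and}\qquad
\E\sum_{j=1}^{2k}|\nabla f(Z_j)|^2\le16S.
\]
\end{lemma}
\begin{proof}
After averaging over the signs, the first expectation equals
\[
2k\,\E[g_Z(Z)-g_Z(Z')]=2k\,\E\int_0^\infty\Big(\omega_Z(t)+\frac qk\Big)(1-F_Z(t))\,dt.
\]
With $\theta=1+2\delta$, the integrand is at least $(w_Z(\theta t)+q/k)(1-F_Z(\theta t))$. Changing variables and using \eqref{eq:S} proves the first bound.

Next, $\nabla g_z(y)=-2(\omega_z(|y-z|^2)+q/k)(y-z)$. Integrating the second part of \eqref{eq:hardy} over $t$ gives $\E|\nabla g_Z(Z')|^2\le4\,\E I(Z)/k\le4S/k^2$. Also,
\[
\E|\nabla f(Z_j)|^2=\sum_{i=1}^k\E|\nabla g_{Z_i}(Z_j)-\nabla g_{Z_{k+i}}(Z_j)|^2\le2k\,\E|\nabla g_Z(Z')|^2.
\]
Indeed, if $j\notin\{i,k+i\}$ the two gradients are i.i.d.\ given $Z_j$, and otherwise one of them vanishes. Summing over $j$ proves the second bound.
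\end{proof}

\subsection{Taylor remainder}

Let $K:=6/\delta$. In this subsection $r$ ranges over $\{2^j:j\in\mathbb Z\}$, and $s$ always denotes $K^2r^2$. Split $f=f_r+U_r$, where
\[
U_r(y):=\sum_{i=1}^{2k}\xi_i\int_{|y-Z_i|^2}^\infty\big(\omega_{Z_i}(a)-\omega_{Z_i}(a\vee s)\big)\,da
\]
collects the scales below $Kr$. Define
\begin{align*}
R_r(x)&:=|U_r(x)|+\sup_{|h|\le r}\big|f_r(x+h)-f_r(x)-\langle\nabla f_r(x),h\rangle\big|,\\
\mathcal E(x)&:=\sum_r\Big[\Big(R_r(x)-\frac{\eta r^2}{16}\Big)_++\Big(r|\nabla U_r(x)|-\frac{\eta r^2}{16}\Big)_+\Big].
\end{align*}
For all $x,y\in\R^d$, we claim that
\begin{equation}\label{eq:pair}
|f(x)-f(y)|\le(\lambda+\eta)|x-y|^2+\frac{|\nabla f(x)|^2+|\nabla f(y)|^2}{8\lambda}+\mathcal E(x)+\mathcal E(y).
\end{equation}
To see this, assume $x\ne y$ and $|\nabla f(x)|\le|\nabla f(y)|$, and choose $r$ with $r/2<|x-y|\le r$. Expanding $f_r$ at $x$ gives
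\[
|f(x)-f(y)|\le|\nabla f(x)|\,|x-y|+r|\nabla U_r(x)|+R_r(x)+R_r(y).
\]
The first term is at most $\lambda|x-y|^2+|\nabla f(x)|^2/(4\lambda)$. For the other three, use $\eta r^2/16\le\eta|x-y|^2/4$.

\begin{lemma}[Total remainder]\label{lem:rem}
We have
\[
\E\sum_{j=1}^{2k}\mathcal E(Z_j)\le CK^6S\min\Big\{\frac1\eta,\frac{5^dn}{k\eta^3}\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one scale.} Fix $x$ and the points $Z_i$. Write $w_i=w_{Z_i}$, $\omega_i=\omega_{Z_i}$, $t_i=|x-Z_i|^2$, and $\tau_i=t_i\vee s$. Define
\[
\alpha_{z,s}(t):=w_z(t\vee s)^2+\Big(\frac1s\int_{t\wedge s}^sw_z\Big)^2\le2w_z(t)^2
\]
and
\[
A_s:=\sum_i\alpha_{Z_i,s}(t_i),\qquad
V_s:=\sum_it_iw_i(t_i)^2\1_{t_i<s},\qquad
H(x):=\sum_iw_i(t_i)^2.
\]
We show that
\begin{equation}\label{eq:moments}
\|R_r(x)\|_4\le Cs\sqrt{A_s},
\qquad
\big\||\nabla U_r(x)|\big\|_4\le C\sqrt{V_s}.
\end{equation}
We apply \eqref{eq:khin} and Lemma~\ref{lem:contr} separately to the indices $i\le k$ and $i>k$, since the signs within each group are independent. The bounds for $U_r(x)$ and $\nabla U_r(x)$ follow directly from \eqref{eq:khin}, because $0\le\omega_i(a)-\omega_i(a\vee s)\le w_i(a)\1_{a<s}$.

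It remains to treat the Taylor remainder of $f_r$. Since $\sum_i\xi_i=0$, the function $y\mapsto\sum_i\xi_i|y-Z_i|^2$ is affine and contributes nothing. With $b_i(h):=2\langle h,x-Z_i\rangle+|h|^2$, the remainder therefore equals
\begin{equation}\label{eq:taylor}
\sum_i\xi_i\psi_i(b_i(h))-|h|^2\sum_i\xi_i\omega_i(\tau_i),
\qquad
\psi_i(b):=\int_0^b\big(\omega_i(\tau_i)-\omega_i((t_i+a)\vee s)\big)\,da.
\end{equation}
For $|h|\le r$ we have $|b_i(h)|\le3r\sqrt{\tau_i}\le\delta\tau_i/2$. On $[(1-\delta/2)\tau_i,\infty)$, the bound \eqref{eq:omega} and the inequality $(1+\delta)(1-\delta/2)\ge1$ give $|\omega_i'|\le Kw_i(\tau_i)/\tau_i$. Since $|(t_i+a)\vee s-\tau_i|\le|a|$, the function $\psi_i$ is Lipschitz on $\{|b|\le3r\sqrt{\tau_i}\}$ with constant
\[
\ell_i:=3w_i(\tau_i)\sqrt{s/\tau_i}.
\]
Extend it to $\R$ with the same constant. By Lemma~\ref{lem:contr} and \eqref{eq:khin},
\[
\Big\|\sup_{|h|\le r}\Big|\sum_i\xi_i\psi_i(b_i(h))\Big|\Big\|_4
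\le Cr\Big(\sum_i\ell_i^2t_i\Big)^{1/2}+Cr^2\Big(\sum_i\ell_i^2\Big)^{1/2}
\le Cs\sqrt{A_s}.
\]
The second sum in \eqref{eq:taylor} contributes at most $Cr^2\sqrt{A_s}$. This proves \eqref{eq:moments}.

\smallskip
\emph{Step 2: all scales.} Let $\E_\xi$ denote expectation over the signs. For $v\ge0$ and $a>0$, we have $(v-a)_+\le\min\{v,v^2/a,v^4/a^3\}$. Since $A_s\le2H(x)$, \eqref{eq:moments} gives
\[
\E_\xi\Big(R_r(x)-\frac{\eta r^2}{16}\Big)_+\le CK^6sA_s\min\Big\{\frac1\eta,\frac{H(x)}{\eta^3}\Big\}.
\]
Likewise, with $V:=\sum_it_iw_i(t_i)^2\ge V_s$,
\[
\sum_r\E_\xi\Big(r|\nabla U_r(x)|-\frac{\eta r^2}{16}\Big)_+
\le C\sum_r\min\Big\{r\sqrt V,\frac{VV_s}{\eta^3r^2}\Big\}.
\]
Splitting the last sum at $r=\sqrt V/\eta$ bounds it by $CV/\eta$. It is also at most $CK^2VH(x)/\eta^3$, because $\sum_rV_s/r^2\le\frac43K^2H(x)$. Together, these estimates yield
\begin{equation}\label{eq:kappa}
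\E_\xi\,\mathcal E(x)\le CK^6\min\Big\{\frac1\eta,\frac{H(x)}{\eta^3}\Big\}\sum_i\kappa_{Z_i}(t_i),
\qquad
\kappa_z(t):=t\,w_z(t)^2+\sum_rs\,\alpha_{z,s}(t).
\end{equation}

\smallskip
\emph{Step 3: averaging over the points.} Let $\gamma_z$ be the measure on $[0,\infty)$ with $\gamma_z[0,t]=1+kF_z(t)$. It is a unit atom at $0$ plus $k$ times the law of $|Z'-z|^2$. By \eqref{eq:hardy}, $w_z(t)\gamma_z[0,t]\le1$ and $\int_{(t,\infty)}w_z^2\,d\gamma_z\le w_z(t)$. Hence
\[
\int t\,w_z(t)^2\,d\gamma_z(t)\le I(z),
\qquad
\int w_z(t\vee s)^2\,d\gamma_z(t)\le2w_z(s),
\]
and
\[
\int\Big(\int_{t\wedge s}^sw_z\Big)^2d\gamma_z(t)
=\int_0^s\!\!\int_0^sw_z(a)w_z(b)\,\gamma_z[0,a\wedge b]\,da\,db
\le2\int_0^sb\,w_z(b)\,db.
\]
The values of $s$ form a geometric progression of ratio $4$, so $\sum_ss\,w_z(s)\le\frac43I(z)$ and $\sum_{s\ge b}1/s\le4/(3b)$. Thus $\int\kappa_z\,d\gamma_z\le7I(z)$. The atom of $\gamma_z$ accounts for the diagonal terms in
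\begin{equation}\label{eq:kappasum}
\sum_{i,j=1}^{2k}\E\,\kappa_{Z_i}(|Z_j-Z_i|^2)\le4k\,\E\int\kappa_Z\,d\gamma_Z\le28S.
\end{equation}
With \eqref{eq:kappa}, this proves the bound involving $1/\eta$.

For the other bound, Lemma~\ref{lem:stone} and the layer-cake formula give, for every $x$,
\[
\E\,w_Z(|x-Z|^2)^2\le\frac{5^d}{k^2}\int_0^\infty\frac{n^2\,du}{(1+nu)^2}=\frac{5^dn}{k^2}.
\]
Therefore $\E[H(Z_j)\mid Z_i,Z_j]\le2(n/k)^2+2\cdot5^dn/k\le4\cdot5^dn/k$ for all $i,j$. Insert this in \eqref{eq:kappa} and use \eqref{eq:kappasum} again.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Sum \eqref{eq:pair} over an optimal matching between the points of sign $+1$ and those of sign $-1$. The left side is at least $\sum_j\xi_jf(Z_j)$, and each point occurs once on the right. Take expectations and apply Lemmas~\ref{lem:gain} and~\ref{lem:rem}.
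\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:nn}]
First take $n=k$, $\delta=\frac12$, $\lambda=8$, and $\eta=256C_0$. Proposition~\ref{prop:dual} gives $S\le(8+\eta)T_k+S/2$. Since $q^m\ge e^{-1}$ for $m\le k$, the lower bound in \eqref{eq:nn} follows.

Next take $\lambda=2$, $\eta=\delta=\epsilon/4$, and $n=\delta^{10}k/(C_05^d)$. Proposition~\ref{prop:dual} gives $(1-5\delta)S\le(2+\delta)T_k$. For $m\le\delta n$ we have $q^m\ge1-\delta$. Since $(1-5\delta)(1-\delta)/(2+\delta)\ge\frac12-\epsilon$, this proves \eqref{eq:half}.
\end{proof}

\section{Upper bound}\label{sec:upper}

Let $\phi(p):=\min\{kp,\sqrt{kp}\}$, a concave increasing function. For a set of mass $p$, the numbers of points that two independent $k$-samples place in it have expected absolute difference at most $2\phi(p)$. This suggests the following quantity.

\begin{definition}[Imbalance at scale $r$]
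For $r>0$, let
\[
\Phi_\mu(r):=\inf\sum_{i\ge1}\phi(\mu(A_i)),
\]
where the infimum is over countable Borel partitions $A_0,A_1,\ldots$ of $\R^d$ into possibly empty sets of diameter at most $r$. The cell $A_0$ is omitted from the sum.
\end{definition}

The function $\Phi_\mu$ is nonincreasing and at most $k$. Our first estimate is a version of the nested-partition argument of \cite{DSS,FG,WB}.

\begin{proposition}[Matching by partitions]\label{prop:part}
We have $T_k(\mu)\le C\int_0^\infty r\,\Phi_\mu(r)\,dr$.
\end{proposition}
\begin{proof}
Assume the integral is finite. By monotonicity, it dominates $c\sum_{j\in\mathbb Z}16^j\Phi_\mu(4^j)$. Fix $J\in\mathbb Z$ and numbers $\theta_j>0$ with $\sum_{j\ge J}16^j\theta_j\le16^J$. For $j\ge J$, choose a partition $(A^j_i)_i$ that is within $\theta_j$ of the infimum $\Phi_\mu(4^j)$. After discarding a null set and the empty cells, we may assume that all cells have positive mass. Number them in order of decreasing mass, starting from $0$; this does not increase the sum.

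We make the partitions nested. Put $Q^J_i:=A^J_i$. For $j>J$, assign each nonempty cell of $Q^{j-1}$ to the least index $i$ for which it meets $A^j_i$, and let $Q^j_i$ be the union of the cells assigned to $i$. By induction, $Q^j_i$ has diameter at most $4^j+2\cdot2\cdot4^{j-1}=2\cdot4^j$.

Write $a_i=\mu(A^j_i)$ and $b_i=\mu(Q^j_i)$. Since $A^j_0\cup\dots\cup A^j_i\subseteq Q^j_0\cup\dots\cup Q^j_i$, every tail sum $\sum_{l\ge i}(b_l-a_l)$ is nonpositive. Let $\beta_0=0$, and for $i\ge1$ let $\beta_i\in[0,k]$ be the right derivative of $\phi$ at $a_i$. The $\beta_i$ are nondecreasing, so concavity gives
\[
\sum_{i\ge1}\big(\phi(b_i)-\phi(a_i)\big)\le\sum_{i\ge1}\beta_i(b_i-a_i)
=\sum_{i\ge1}(\beta_i-\beta_{i-1})\sum_{l\ge i}(b_l-a_l)\le0.
\]

Now match as many points as possible within the cells of $Q^J$, then within those of $Q^{J+1}$, and so on. Let $\Delta_i$ be the difference of the two sample counts in $Q^j_i$. As $\sum_{i\ge0}\Delta_i=0$, the number of pairs still to be formed after level $j$ is $\frac12\sum_{i\ge0}|\Delta_i|\le\sum_{i\ge1}|\Delta_i|$. Its expectation is at most $2(\Phi_\mu(4^j)+\theta_j)$. This tends to zero, so the procedure ends almost surely, and
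\[
T_k\le k\,16^J+\sum_{j\ge J}(2\cdot4^{j+1})^2\cdot2\big(\Phi_\mu(4^j)+\theta_j\big).
\]
Let $J\to-\infty$.
\end{proof}

\begin{proposition}[Partitions from nearest neighbors]\label{prop:Phi}
We have
\[
\int_0^\infty r\,\Phi_\mu(r)\,dr\le C\sum_{m=1}^k\sqrt{\frac km}\;\nu_m,
\qquad
\int_0^\infty r\,\Phi_\mu(r)^2\,dr\le Ck\sum_{m=1}^k\nu_m.
\]
\end{proposition}
\begin{proof}
Write $p(x,r):=\mu(B(x,r))$. Define the nonincreasing function $\chi(p):=\min\{k,\sqrt{k/p}\}\1_{p\le1/2}$, and set $\Psi(r):=\E\,\chi(p(Z,r))$. The main step is to show that
\begin{equation}\label{eq:PhiPsi}
\Phi_\mu(10r)\le64\sum_{l\ge0}8^{-l}\,\Psi(2^{-l}r).
\end{equation}

The function $p(\cdot,r)$ is upper semicontinuous and vanishes at infinity, so $G:=\{x:p(x,r)\ge1/k\}$ is compact. Partition its complement arbitrarily into Borel sets of diameter at most $10r$. These contribute at most $k\mu(G^c)=\int_{G^c}\chi(p(x,r))\,d\mu(x)$.

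Partition $G$ greedily. Let $x_i$ maximize $p(\cdot,r)$ on the part of $G$ not yet used, and let $A_i$ consist of the unused points of $G$ at distance less than $5r$ from $x_i$. The balls $B(x_i,2r)$ are disjoint and have mass at least $1/k$, so the process stops. At most one of these balls has mass greater than $1/2$. If there is one, its cell is the cell omitted from $\Phi_\mu$; otherwise we omit an empty cell.

Consider any other cell $A_i$, and put $p_i:=p(x_i,r)$. On $A_i$ we have $1/k\le p(x,r)\le p_i\le1/2$. By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:cell}
\phi(\mu(A_i))\le\mu(A_i)\sqrt{k/p_i}+\sqrt{kp_i}\le\int_{A_i}\chi(p(x,r))\,d\mu(x)+\sqrt{kp_i}.
\end{equation}
To bound the last term, let $B_l:=B(x_i,(2-2^{-l})r)$, and choose $l\ge0$ maximizing $64^{-l}\mu(B_l)$. Then $\mu(B_{l+1})\le64\mu(B_l)$ and $\mu(B_l)\ge64^lp_i$. For $y\in B_l$, the ball $B(y,2^{-l-1}r)$ lies in $B_{l+1}$, whose mass is in $[1/k,1/2]$. Hence
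\[
\int_{B(x_i,2r)}\chi(p(y,2^{-l-1}r))\,d\mu(y)\ge\mu(B_l)\sqrt{\frac k{\mu(B_{l+1})}}\ge8^{l-1}\sqrt{kp_i}.
\]
In particular,
\[
\sqrt{kp_i}\le64\sum_{l\ge1}8^{-l}\int_{B(x_i,2r)}\chi(p(y,2^{-l}r))\,d\mu(y).
\]
Substituting in \eqref{eq:cell} and summing over the cells proves \eqref{eq:PhiPsi}.

Rescaling \eqref{eq:PhiPsi} gives $\int r\Phi_\mu\le C\int r\Psi$, since $\sum_l8^{-l}4^l<\infty$. With Minkowski's inequality it also gives $\int r\Phi_\mu^2\le C\int r\Psi^2$. Finally, if $p\le1/2$ and $m\le1/p$, then $(1-p)^m\ge1/4$. Therefore
\[
\chi(p)\le C\sum_{m=1}^k\sqrt{\frac km}\,(1-p)^m,
\qquad
\chi(p)^2\le Ck\sum_{m=1}^k(1-p)^m.
\]
Both claims now follow from $\Psi(r)^2\le\E\,\chi(p(Z,r))^2$ and from \eqref{eq:nu}, which reads $\nu_m=\int_0^\infty2r\,\E(1-p(Z,r))^m\,dr$.
\end{proof}

Propositions~\ref{prop:part} and~\ref{prop:Phi} give the upper bound in \eqref{eq:nn}. This completes the proof of Theorem~\ref{thm:nn}.

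\section{Convolutions}\label{sec:sums}

Unlike the matching cost, the imbalance can only grow when independent noise is added.

\begin{lemma}[Imbalance of sums and pairs]\label{lem:conv}
For independent $X,Y$ in $\R^d$ and $r>0$,
\[
\Phi_X(r)\le\Phi_{X+Y}(r),
\qquad
\Phi_{(X,Y)}(2r)\le2\Phi_X(r)+2\Phi_Y(r)+\frac{\Phi_X(r)\Phi_Y(r)}{\sqrt k}.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $X$. Every translate of an admissible partition $(A_i)$ is admissible. By concavity,
\[
\sum_{i\ge1}\phi\big(\mathbb P(X+Y\in A_i)\big)\ge\E\sum_{i\ge1}\phi\big(\mu(A_i-Y)\big)\ge\Phi_X(r).
\]

For the second bound, take partitions at scale $r$ for $X$ and $Y$, with masses $(a_i)$ and $(b_j)$, and put $P:=\sum_{i\ge1}\phi(a_i)$ and $Q:=\sum_{j\ge1}\phi(b_j)$. Use the product partition, omitting the cell $(0,0)$. The other cells with $i=0$ or $j=0$ contribute at most $P+Q$. A row $i\ge1$ with $a_i\le1/k$ contributes at most $ka_i=\phi(a_i)$, and likewise for columns, so these rows and columns contribute at most $P+Q$. Each remaining cell satisfies $\phi(a_ib_j)\le\sqrt{ka_ib_j}=\phi(a_i)\phi(b_j)/\sqrt k$, and these contribute at most $PQ/\sqrt k$.
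\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:sums}]
Proposition~\ref{prop:Phi} and the lower bound in \eqref{eq:nn} show that every $\mu\in\Prob_2(\R^d)$ satisfies
\begin{equation}\label{eq:close}
\int_0^\infty r\,\Phi_\mu\,dr\le C\sqrt k\;T_k(\mu),
\qquad
\int_0^\infty r\,\Phi_\mu^2\,dr\le Ck\,T_k(\mu).
\end{equation}
By Proposition~\ref{prop:part} and Lemma~\ref{lem:conv},
\begin{equation}\label{eq:mono}
T_k(X)+T_k(Y)\le C\int_0^\infty r\,\Phi_{X+Y}\,dr\le C\sqrt k\;T_k(X+Y).
\end{equation}
In the other direction, addition is a $\sqrt2$-Lipschitz map from $\R^{2d}$ to $\R^d$, so $T_k(X+Y)\le2T_k((X,Y))$. Proposition~\ref{prop:part}, Lemma~\ref{lem:conv}, and \eqref{eq:close} then give
\[
T_k(X+Y)\le C\int_0^\infty r\Big(\Phi_X+\Phi_Y+\frac{\Phi_X^2+\Phi_Y^2}{\sqrt k}\Big)dr
\le C\sqrt k\,\big(T_k(X)+T_k(Y)\big).\qedhere
\]
\end{proof}

\begin{remark}[Intrinsic dimension above four]
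Superadditivity does hold up to a constant when the sum looks more than four-dimensional. Suppose that $\nu_m(X+Y)\le A(k/m)^{2/d'}\nu_k(X+Y)$ for all $m\le k$ and some $d'>4$. The first inequality in \eqref{eq:mono}, Proposition~\ref{prop:Phi}, and $k\nu_k\le T_k$ give
\[
\Var_k(X)+\Var_k(Y)\le\frac{CA\,d'}{d'-4}\,\Var_k(X+Y).
\]
\end{remark}

\section{Extremal examples}\label{sec:examples}

Example~\ref{ex:gap} attains the lower bound in Theorem~\ref{thm:sums}. For the upper bound, we need measures that are spread out but cheap to match. Networks of segments have this property. We regard each segment as a wire whose resistance equals its length, and use the comparison of $\W_2$ with a negative Sobolev norm from \cite{Peyre}.

\begin{lemma}[Networks]\label{lem:net}
Let $\mu$ be normalized length on a connected finite union of segments of total length $\Lambda$. If the effective resistance between any two of its points is at most $R$, then $T_k(\mu)\le16\Lambda R$ for all $k$.
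\end{lemma}
\begin{proof}
Let $j_{xy}=-j_{yx}$ be the unit electrical current from $y$ to $x$, viewed as a tangent vector field. Then $\Lambda\int|j_{xy}|^2\,d\mu\le R$, and $\Lambda\int\langle\nabla\zeta,j_{xy}\rangle\,d\mu=\zeta(x)-\zeta(y)$ for smooth $\zeta$. Put $v_x:=\Lambda\int j_{xy}\,d\mu(y)$. We have $\int|v_x|^2\,d\mu\le\Lambda R$, and $\E v_Z=0$ by antisymmetry. Hence $v:=k^{-1}\sum_{i\le k}v_{Z_i}$ satisfies $\E\int|v|^2\,d\mu\le\Lambda R/k$.

Let $\mu_k$ be the empirical measure of $Z_1,\ldots,Z_k$. The curve $(1-\theta)\mu+\theta\mu_k$ solves the continuity equation with momentum $v\mu$. It dominates $(1-\theta)\mu$, so its velocity has $L^2$ norm at most $(1-\theta)^{-1/2}\|v\|_{L^2(\mu)}$. This norm bounds the speed of the curve in the quadratic Wasserstein distance $\W_2$ \cite[Theorem 8.3.1]{AGS}. Integrating gives $\W_2(\mu_k,\mu)\le2\|v\|_{L^2(\mu)}$. By the triangle inequality, $T_k\le4k\,\E\W_2^2(\mu_k,\mu)\le16\Lambda R$.
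\end{proof}

\begin{example}[Two cubic grids]
Let $d\ge6$ and $N:=\lceil k^{1/6}\rceil$. Let $\mu$ be normalized length on the edges of the cubic grid of spacing $1/N$ in $[0,1]^3$, so that $\Lambda=3(N+1)^2$. With unit edge resistances, the effective resistance between any two vertices of a cube in $\mathbb Z^3$ is bounded by a universal constant \cite[Chapter 2]{LP}. Thus $R\le C/N$, and Lemma~\ref{lem:net} gives $T_k(\mu)\le CN$.

Let $X,Y$ be independent with law $\mu$, placed in orthogonal three-dimensional subspaces of $\R^d$. A ball of radius $r=1/(4N)$ in $\R^3$ meets at most one grid line in each direction, so its mass is at most $6r/\Lambda\le1/(2N^3)$. The law of $X+Y$ therefore gives each ball of radius $r$ mass at most $1/(4N^6)\le1/(4k)$. It follows that $T_k(X+Y)\ge k\nu_k(X+Y)\ge\frac34kr^2$, and
\[
\frac{\Var_k(X+Y)}{\Var_k(X)+\Var_k(Y)}\ge\frac{ck}{N^3}\ge c\sqrt k.
\]
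This completes the proof of Theorem~\ref{thm:sums}.
\end{example}

Our last example shows that the gap in \eqref{eq:nn} cannot be closed by any bound that uses only the orders of magnitude of the $\nu_m$.

\begin{example}[A star and a broken star]\label{ex:star}
Fix $2\le M\le k$, and let $e_1,\ldots,e_M$ be the standard basis of $\R^M$. Let $\mu$ be normalized length on $\bigcup_j[0,e_j]$, and let $\mu'$ be normalized length on $\bigcup_j[e_j,2e_j]$. Both supports have diameter at most $3$. For either measure, a ball of radius $r\le1$ about a support point $z$ has mass at least $r/M$. Its mass is at most $2r/M$ if $r<\frac12\le|z|$. By \eqref{eq:nu}, both measures satisfy
\[
\nu_m\asymp\min\{1,(M/m)^2\},
\qquad
\sum_{m=1}^k\nu_m\asymp M,
\qquad
\sum_{m=1}^k\sqrt{\frac km}\;\nu_m\asymp\sqrt{kM}.
\]
Lemma~\ref{lem:net} gives $T_k(\mu)\le32M$, so the star attains the lower bound in \eqref{eq:nn}.

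For $\mu'$, let $\Delta_j$ be the difference of the two sample counts on the $j$-th segment. Distinct segments are at squared distance at least $2$, so $T_k(\mu')\ge\sum_j\E|\Delta_j|$. We have $\sigma^2:=\E\Delta_j^2\ge k/M\ge1$ and $\E\Delta_j^4\le\sigma^2+3\sigma^4\le4\sigma^4$. H\"older's inequality gives $\E|\Delta_j|\ge\sigma/2$. Hence $T_k(\mu')\ge\frac12\sqrt{kM}$, and the broken star attains the upper bound.
\end{example}

\section{Conclusion and Future Work}

For two independent square-integrable summands, $k$-variance is additive up to a factor of order $\sqrt k$, and no smaller order works in all dimensions on either side. The two extremes have different causes. Noise lowers $k$-variance by connecting clusters, and it raises $k$-variance by turning thin sets into a set that looks high-dimensional. The nearest-neighbor lower bound controls both effects.

Several questions are not settled here:
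\begin{itemize}
\item What is the optimal upper factor in Theorem~\ref{thm:sums} for each $d\le5$? In particular, is it bounded in $k$ on the line?
\item How do the optimal factors depend on the number of summands, when there are more than two?
\item Can the factor $5^{-d}$ be removed from \eqref{eq:half}?
\item Does the lower bound in \eqref{eq:nn} hold for squared distances in every separable metric space?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady, \emph{On optimal matchings}, Combinatorica, 4 (1984), pp.~259--264.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AGT} L.~Ambrosio, M.~Goldman, and D.~Trevisan, \emph{On the quadratic random matching problem in two-dimensional domains}, Electron. J. Probab., 27 (2022), pp.~1--35.

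\bibitem{AST} L.~Ambrosio, F.~Stra, and D.~Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields, 173 (2019), pp.~433--477.

\bibitem{AGGT} V.~Armegioiu, M.~Goldman, F.~Grotto, and D.~Trevisan, \emph{Exact asymptotics for the 2D Euclidean random matching problem}, arXiv:2609.08717, 2026.

\bibitem{BL} S.~Bobkov and M.~Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc., 261 (2019).

\bibitem{BLf} S.~Bobkov and M.~Ledoux, \emph{A simple Fourier analytic proof of the AKT optimal matching theorem}, arXiv:1909.06193, 2019.

\bibitem{CLPS} S.~Caracciolo, C.~Lucibello, G.~Parisi, and G.~Sicuro, \emph{Scaling hypothesis for the Euclidean bipartite matching problem}, Phys. Rev. E, 90 (2014), 012118.

\bibitem{CMGTJ} C.-Y.~Chuang, Y.~Mroueh, K.~Greenewald, A.~Torralba, and S.~Jegelka, \emph{Measuring generalization with optimal transport}, in NeurIPS, 2021.

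\bibitem{DSS} S.~Dereich, M.~Scheutzow, and R.~Schottstedt, \emph{Constructive quantization: approximation by empirical measures}, Ann. Inst. Henri Poincar\'e Probab. Stat., 49 (2013), pp.~1183--1203.

\bibitem{FG} N.~Fournier and A.~Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields, 162 (2015), pp.~707--738.

\bibitem{GHO} M.~Goldman, M.~Huesmann, and F.~Otto, \emph{Almost sharp rates of convergence for the average cost and displacement in the optimal matching problem}, arXiv:2312.07995, 2023.

\bibitem{Gri} A.~Grigor'yan, \emph{Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds}, Bull. Amer. Math. Soc., 36 (1999), pp.~135--249.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

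\bibitem{Peyre} R.~Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var., 24 (2018), pp.~1489--1501.

\bibitem{SGN} J.~Solomon, K.~Greenewald, and H.~N.~Nagaraja, \emph{$k$-Variance: a clustered notion of variance}, arXiv:2012.06958, 2020.

\bibitem{Stone} C.~J.~Stone, \emph{Consistent nonparametric regression}, Ann. Statist., 5 (1977), pp.~595--620.

\bibitem{Tal} M.~Talagrand, \emph{Scaling and non-standard matching theorems}, C. R. Math. Acad. Sci. Paris, 356 (2018), pp.~692--695.

\bibitem{Wade} A.~R.~Wade, \emph{Asymptotic theory for the multidimensional random on-line nearest-neighbour graph}, Stochastic Process. Appl., 119 (2009), pp.~1889--1911.

\bibitem{WB} J.~Weed and F.~Bach, \emph{Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance}, Bernoulli, 25 (2019), pp.~2620--2648.

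\bibitem{Xu} Y.~Xu, \emph{Random matching between distinct distributions in two dimensions}, arXiv:2610.40509, 2026.

\end{thebibliography}
\end{document}
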